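\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\In}{\mathbb{I}_n}
\newcommand{\ind}[1]{[\![#1]\!]}

\begin{document}

\title{The Minimax Error of Global Leader-Following Attitude Consensus over Regular Switching Networks with Known Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a group of spacecraft can follow a leader over a directed switching network with known delays. The only prior knowledge of the leader is a bound $\gamma$ on the $(m-1)$th derivative of its angular velocity, $m\geq2$. Models and measurements are exact and torques are unconstrained. If $\bar A_i$ is the peak age of the information that can reach follower $i$, no causal scheme can guarantee an ultimate attitude error below $\min\{\pi,\gamma\bar A_i^m/m!\}$. A distributed observer with continuous states and constant gains, combined with a hybrid controller, comes within any prescribed tolerance of this value. It does so for all followers at once, from all initial attitudes and rates, and with full-state or attitude-only measurements. This requires finite peak ages and a regularity condition, which is met by delay-free networks with a dwell time and by periodic piecewise constant networks. The same scheme reaches exact consensus in finite time if the delay-free links contain a spanning tree rooted at the leader at almost every time, however fast they switch. The lower bound disproves a conjecture of Gui and de Ruiter on jointly connected networks.
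\end{abstract}

\section{Introduction}

In leader-following attitude consensus, every spacecraft of a formation must track a reference attitude that only some of them receive. A standard solution is to reconstruct the reference by a distributed observer and track the estimate locally. What can be achieved depends on what is known about the leader and on how reliable the network is.

One line of work assumes that the leader's angular velocity is generated by a linear autonomous system \cite{Cai14}. Followers can then extrapolate through an outage, and asymptotic consensus is possible on jointly connected switching networks \cite{Liu18,Lu20}. The recent almost global design on SO(3) in \cite{Li26} also uses such a model, on a fixed acyclic graph.

A second line assumes only that some derivative of the reference is bounded, and uses sliding modes \cite{Cao10}. Gui and de Ruiter \cite{Gui18} obtained in this way global finite-time attitude consensus on fixed, undirected, delay-free graphs, for leaders whose angular velocity and its first two derivatives are bounded. Exact distributed differentiators have since been developed for fixed undirected graphs at arbitrary order \cite{Aldana25,Aldana26}, and also for directed graphs \cite{DFD24}. For unmodeled leaders and jointly connected graphs, input-to-state bounds are known for integrator agents \cite{Shi12}, but they do not identify the best possible error. Three issues were left open in \cite{Gui18}: the treatment of switching topologies and delays, a conjecture that the scheme proposed there still works under joint connectivity, and unwinding inside the observer.

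This paper finds the best possible error. Suppose that the $(m-1)$th derivative of the leader's angular velocity is bounded by $\gamma$, delays are known, models and measurements are exact, and torques are unconstrained. On every regular network (Assumption \ref{as_reg}), the infimum over causal schemes of the worst-case ultimate attitude error of follower $i$ is
\begin{equation}\label{eq_star}
\vartheta_i^\star=\min\left\{\pi,\ \frac{\gamma\bar A_i^{\,m}}{m!}\right\},
\end{equation}
where $\bar A_i$ is the peak age of information at that follower. One family of observers and controllers approaches these values for all followers simultaneously. It is exact in finite time when the delay-free links are always rooted at the leader. The consensus results of \cite{Gui18} thus belong to the case $\bar A_i=0$, and they extend to directed graphs, arbitrary switching, and leaders with only a bounded angular acceleration. The lower bound shows that the conjecture fails, and that no other causal scheme can repair it. A sign-invariant variant removes unwinding from the observer and retains the accuracy (\ref{eq_star}) wherever $\vartheta_i^\star<\pi/2$.

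The idea of listening to fresher neighbors comes from the freshness index of Mitra et al.\ \cite{Mitra20}, introduced for known linear systems in discrete time. Here the leader is unmodeled, and estimates are blended continuously instead of being overwritten. The main step is to couple the blending to a scalar clock so that the clock bounds every estimation error, with the sharp constant and up to a prescribed tolerance, regardless of connectivity. The finite-time terms follow the cascade of \cite{Cao10,Gui18}. The local feedback is that of \cite{Gui16}, with the hysteresis of \cite{Mayhew11}.

Section II gives the models and defines the age of information. The observer is designed in Section III. Section IV derives the consensus laws and shows their optimality. Examples and conclusions occupy Sections V and VI, and the longer proofs are in the appendices.

\section{Preliminaries}

Let $\In=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and let $\|\cdot\|$ be the Euclidean norm. The bracket $\ind{\cdot}$ equals one if the enclosed statement holds and zero otherwise. The functions $\mathrm{sgn}(a)$ and $\mathrm{sat}_\alpha(a)=\mathrm{sgn}(a)\min\{|a|^\alpha,1\}$ act on vectors componentwise. We set $g(y)=y/\|y\|^{1/2}$ and $g(0)=0$.

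The quaternion product, conjugate and identity are written $\circ$, $(\cdot)^*$ and $\mathbf 1$. Vectors in $\mathbb R^3$ are identified with pure quaternions. The unit sphere and closed unit ball of $\mathbb R^4$ are $\mathbb S^3$ and $\mathbb B$. The rotation angle
\[
\vartheta(Q,Q')=2\arccos|Q^TQ'|\in[0,\pi],\qquad Q,Q'\in\mathbb S^3,
\]
is the geodesic distance on SO(3).

\subsection{System Equations}

Follower $i\in\In$ has attitude $Q_i\in\mathbb S^3$, body angular velocity $\omega_i$, known inertia $J_i=J_i^T>0$ and torque $u_i$, with
\begin{equation}\label{eq_plant}
\dot Q_i=\tfrac12Q_i\circ\omega_i,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+u_i .
\end{equation}
The leader obeys $\dot Q_0=\frac12Q_0\circ\omega_0$ relative to the same inertial frame. The next assumption is in force throughout.

\begin{assumption}\label{as_leader}
For a known integer $m\geq2$ and a known $\gamma>0$, the derivative $\omega_0^{(m-2)}$ exists and is Lipschitz with constant $\gamma$.
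\end{assumption}

No bound on lower derivatives is needed. The leaders of \cite{Gui18} satisfy this assumption both for $m=2$ and for $m=3$. The leader transmits $x_0=(x_0^1,\dots,x_0^m)$, where
\[
x_0^k=\omega_0^{(m-1-k)}\quad(k<m),\qquad x_0^m=Q_0 .
\]
For $x=(x^1,\dots,x^m)$ define
\begin{equation}\label{eq_F}
F^1(x)=0,\qquad F^k(x)=x^{k-1}\quad(1<k<m),\qquad F^m(x)=\tfrac12x^m\circ x^{m-1},
\end{equation}
and let $\Phi_\tau$ be the flow of $\dot x=F(x)$. The leader follows this flow except in its first block, where $\|\dot x_0^1\|\leq\gamma$ almost everywhere.

\subsection{Communication Graph}

A network consists of measurable functions $a_{ij}(t)\in\{0,1\}$ and $\tau_{ij}(t)\in[0,t]$, for $i\in\In$ and $j\in\{0,\dots,n\}\setminus\{i\}$. If $a_{ij}(t)=1$, follower $i$ receives at time $t$ what node $j$ sent at time $t-\tau_{ij}(t)$. The receiver knows this delay, for instance from a time stamp. A graph is \emph{rooted} if it has a directed path from node $0$ to every follower.

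Information travels along time-respecting paths, or journeys \cite{Casteigts12}. For $\delta\geq0$, a \emph{$\delta$-journey} to $i$ in $[r,t]$ consists of distinct nodes $0=i_0,\dots,i_p=i$ and times $0\leq r=t_0\leq\dots\leq t_p=t$ such that each set
\[
I_q=\{u\leq t_q:\ a_{i_qi_{q-1}}(u)=1,\ u-\tau_{i_qi_{q-1}}(u)\geq t_{q-1}\},\qquad 1\leq q\leq p,
\]
is nonempty and has measure at least $\delta$. Let $A_i^\delta(t)$ be the infimum of $t-r$ over these journeys, with $\inf\emptyset=\infty$, and let $\bar A_i^\delta=\limsup_{t\to\infty}A_i^\delta(t)$. We omit $\delta$ when it is zero. Thus $A_i(t)$ is the age of the newest information about the leader that can have reached $i$, and $\bar A_i$ is the \emph{peak age}.

The following two assumptions are used separately, and only where stated.

\begin{assumption}\label{as_reg}
The network is \emph{regular}: $\lim_{\delta\downarrow0}\bar A_i^\delta=\bar A_i<\infty$ for all $i\in\In$.
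\end{assumption}

\begin{assumption}\label{as_root}
The links with $a_{ij}(t)=1$ and $\tau_{ij}(t)=0$ form a rooted graph for almost every sufficiently large $t$.
\end{assumption}

Regularity means that the peak ages do not rely on contacts of vanishing duration. A regular network may be disconnected at every instant. Below, piecewise constant means right-continuous with finitely many changes of $a_{ij}$ and $\tau_{ij}$ on each bounded interval. The next three lemmas are proved in Appendix \ref{app_lem}.

\begin{lemma}\label{lem_reg}
A piecewise constant network with finite peak ages is regular if either (a) it has no delays and has a positive dwell time, or (b) it is periodic for large $t$.
\end{lemma}

\begin{lemma}\label{lem_max}
Let $G_1,\dots,G_n$ be locally Lipschitz with $G_i(0)\leq0$, and let $D(t)=\max\{G_i(u)_+:i\in\In,\ 0\leq u\leq t\}$. Suppose that, for almost every $t$, $G_i(t)=D(t)>0$ implies $\dot G_i(t)\leq0$. Then $D\equiv0$.
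\end{lemma}

\begin{lemma}\label{lem_ft}
Let $\Lambda\geq0$ and $\mu>0$. Let $b_{ij}(t),c_{ij}(t)\in\{0,1\}$ be measurable, with the graph of the $c_{ij}(t)$ rooted for almost every $t$. Then every solution of
\begin{equation}\label{eq_z}
\dot z_i=\Lambda\sum_jb_{ij}(z_j-z_i)+\mu\, g\Big(\sum_jc_{ij}(z_j-z_i)\Big),\qquad i\in\In,\quad z_0=0,
\end{equation}
with values in a Euclidean space, is zero after a finite time.
\end{lemma}

For $E=[\eta,q^T]^T\in\mathbb B$, let $\kappa(E)=q/\|E-\mathbf 1\|^{1/2}$, with $\kappa(\mathbf 1)=0$. This function is continuous and $\|\kappa(E)\|\leq\|q\|^{1/2}\leq1$.

\begin{lemma}\label{lem_hyb}
\cite{Gui16,Goebel12} On $\mathbb S^3\times\mathbb R^3\times\{-1,1\}$ consider the hybrid system
\begin{equation}\label{eq_hyb}
\begin{cases}
E'=\frac12E\circ Y+\Delta,\quad Y'=-\kappa(hE)-2\,\mathrm{sat}_{2/3}(Y), & h\eta\geq-\frac12,\\
h^+=-h, & h\eta\leq-\frac12,
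\end{cases}
\end{equation}
and the set $\mathcal E=\{E=h\mathbf 1,\ Y=0\}$.

(a) If $\Delta=0$, then $\mathcal E$ is globally finite-time stable.

(b) For every $\varepsilon>0$ there is $\Delta_0>0$ such that every solution with $\|Y(0)\|_\infty\leq1$ and $\|\Delta\|\leq\Delta_0$ eventually stays within distance $\varepsilon$ of $\mathcal E$.
\end{lemma}

Part (a) is \cite[Theorem 3.1]{Gui16} for unit inertia, a constant reference, $k_1=1$, $k_2=2$ and $\alpha_1=\delta=1/2$. Part (b) follows from (a) and \cite[Theorem 7.12 and Lemma 7.20]{Goebel12}. By these results, global asymptotic stability of a compact set is semiglobally practically robust when the flow and jump sets are closed and the flow and jump maps are continuous.

\section{Distributed Observer Design}

Follower $i$ stores and transmits an estimate $x_i=(x_i^1,\dots,x_i^m)$ of $x_0$ and a scalar clock $s_i$. The initial values are arbitrary subject to $x_i^m(0)\in\mathbb B$ and $s_i(0)\geq0$. The leader's clock is $s_0\equiv0$. Choose
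\begin{equation}\label{eq_gains}
\mu_1>\gamma,\qquad \mu_2,\dots,\mu_m>0,\qquad \lambda>0,\qquad \sigma=2n^2/\lambda .
\end{equation}
Any upper bound on $n$ may be used in $\sigma$. A message received with delay $\tau=\tau_{ij}(t)$ is first brought up to date:
\[
x_{ij}(t)=\Phi_\tau\big(x_j(t-\tau)\big),\qquad
s_{ij}(t)=\begin{cases}s_j(t),&\tau=0,\\ \max\{\sigma,\ s_j(t-\tau)+\tau\},&\tau>0.\end{cases}
\]
The observer is
\begin{align}
\dot s_i&=1-\lambda\sum_ja_{ij}(s_i-s_{ij})_+,\label{eq_clock}\\
\dot x_i^k&=F^k(x_i)+2m\lambda\sum_jb_{ij}(x_{ij}^k-x_i^k)+\chi_i\,\mu_k\,g_k\Big(\sum_jc_{ij}(x_j^k-x_i^k)\Big),\qquad 1\leq k\leq m,\label{eq_obs}
\end{align}
where $g_1=\mathrm{sgn}$, $g_k=g$ for $k\geq2$, and
\[
b_{ij}=a_{ij}\ind{s_{ij}<s_i},\qquad c_{ij}=a_{ij}\ind{\tau_{ij}=0,\ s_j<\sigma},\qquad \chi_i=\ind{s_i<\sigma}.
\]
A solution is an absolutely continuous function that satisfies these equations almost everywhere, with $\mathrm{sgn}(0)$ read as $[-1,1]$. All results hold for every solution.

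The linear term in (\ref{eq_obs}) pulls an estimate toward those of fresher neighbors. Its gain is $2m$ times that of the clock, so the clock never falls faster than the error bound does. The last term acts only between nodes whose clocks are small, and it is responsible for exact convergence.

To measure errors, let $\rho_k(r)=\gamma r^k/k!$ and
\[
\Psi(\rho)=1-\cos(\rho/2)\quad(0\leq\rho\leq\pi),\qquad \Psi(\rho)=1+(\rho-\pi)/2\quad(\rho>\pi).
\]
Define
\begin{align*}
w_k(x,t)&=\|x^k-x_0^k(t)\|, & H_k(r)&=\rho_k(r)\qquad(k<m),\\
w_m(x,t)&=1-\langle x^m,x_0^m(t)\rangle, & H_m(r)&=\Psi(\rho_m(r)),
\end{align*}
and put $N(x,t)=\max_kH_k^{-1}(w_k(x,t))$ and $N_i(t)=N(x_i(t),t)$. The inequality $N_i\leq r$ gives $\|x_i^k-x_0^k\|\leq\gamma r^k/k!$ for $k<m$. Writing $P_i=x_i^m$ and using $\|P_i\|\leq1$, we also have
\begin{equation}\label{eq_angle}
\rho_m(N_i)\leq\rho<\pi\quad\Longrightarrow\quad \|P_i\|\geq\cos(\rho/2)\ \text{ and }\ \vartheta(P_i/\|P_i\|,Q_0)\leq\rho .
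\end{equation}

\begin{theorem}\label{thm_obs}
Under Assumption \ref{as_leader} and (\ref{eq_gains}), the solutions of (\ref{eq_clock}) and (\ref{eq_obs}) exist for all $t\geq0$ and satisfy $s_i\geq0$ and $x_i^m\in\mathbb B$. Moreover:
\begin{enumerate}
\item[(i)] For each $\varepsilon\in(0,1]$ there is $\lambda_\varepsilon$, depending only on $\varepsilon,n,m,\gamma,\mu_1,\dots,\mu_m$, such that for $\lambda\geq\lambda_\varepsilon$ and on every network,
\[
N_i(t)\leq(1+\varepsilon)s_i(t)+2\varepsilon\qquad\text{for all } i\in\In,\quad t\geq\max_jN_j(0)/\varepsilon .
\]
\item[(ii)] Let Assumption \ref{as_reg} hold and let $\varepsilon>0$. If $\lambda$ exceeds a threshold that is independent of the leader and of the initial values, then $N_i(t)\leq\bar A_i+\varepsilon$ for all $i\in\In$ after a finite time.
\item[(iii)] Let Assumption \ref{as_root} hold. For every $\lambda>0$, $x_i(t)=x_0(t)$ for all $i\in\In$ after a finite time.
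\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_obs}.
\end{IEEEproof}

Part (i) needs no connectivity. After the transient, each follower can read a guaranteed error bound from its own clock.

\begin{remark}
For $m=2$ the leader transmits only $(Q_0,\omega_0)$, as in \cite{Gui18}, and $\ddot\omega_0$ need not exist. For $m=3$ it also transmits $\dot\omega_0$. On the fixed delay-free graphs of \cite{Gui18}, the followers linked to the leader can instead compute $\dot\omega_0$ with an exact differentiator \cite{Levant98}, as is done there. Part (iii), applied once the differentiators have settled, then recovers $(Q_0,\omega_0,\dot\omega_0)$ in finite time from the same data.
\end{remark}

\begin{remark}
If states may jump and messages may be relayed instantaneously, a follower can copy the newest message and extrapolate it, in the spirit of \cite{Mitra20}. Theorem \ref{thm_obs} uses neither facility. As in \cite{Gui18}, every signal sent by a follower is the state of a differential equation with finite gains.
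\end{remark}

\section{Consensus Law Design}

The estimate $P_i$ need not be a unit quaternion. On an intermittent network its correction term never dies out, so a separation argument based on finite-time convergence is not enough. We choose error coordinates in which this term becomes a small perturbation of (\ref{eq_hyb}).

\subsection{The Case of Full-State Measurements}

Let $v_i=x_i^{m-1}$ be the estimate of $\omega_0$. Its derivative is available from (\ref{eq_obs}). For $\beta\in(0,1]$ and $\ell>0$ define
\[
\bar P_i=\frac{P_i}{\max\{\|P_i\|,\beta\}},\qquad E_i=\bar P_i\circ Q_i^*,\qquad Y_i=\frac1\ell\,Q_i\circ(v_i-\omega_i)\circ Q_i^* .
\]
Let $\eta_i=\bar P_i^TQ_i$ be the scalar part of $E_i$. A logic variable $h_i\in\{-1,1\}$ is held while $h_i\eta_i\geq-1/2$ and reversed when $h_i\eta_i\leq-1/2$. The torque is
\begin{equation}\label{eq_u}
u_i=\omega_i\times J_i\omega_i+J_i\Big(\dot v_i+\omega_i\times v_i+\ell^2\,Q_i^*\circ\big[\kappa(h_iE_i)+2\,\mathrm{sat}_{2/3}(Y_i)\big]\circ Q_i\Big).
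\end{equation}

\begin{theorem}\label{thm_full}
Consider (\ref{eq_plant}) with the observer (\ref{eq_gains})--(\ref{eq_obs}) and the torque (\ref{eq_u}), under Assumption \ref{as_leader}. All solutions are defined for all $t\geq0$. Moreover:
\begin{enumerate}
\item[(i)] Let Assumption \ref{as_reg} hold and let $\varepsilon>0$. There are $\lambda,\beta,\ell$, independent of the leader and of the initial conditions, such that $\vartheta(Q_i,Q_0)\leq\vartheta_i^\star+\varepsilon$ for all $i\in\In$ after a finite time.
\item[(ii)] Let Assumption \ref{as_root} hold. For all $\lambda,\ell>0$ and $\beta\in(0,1]$, $(Q_i,\omega_i)=(\pm Q_0,\omega_0)$ for all $i\in\In$ after a finite time.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_full}.
\end{IEEEproof}

\begin{remark}
The gains in (i) depend on the network and grow as $\varepsilon\to0$. Part (i) concerns attitude only. A follower may slew quickly when new information arrives, and no optimality is claimed for its rate error or its torque.
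\end{remark}

\subsection{The Case of Attitude-Only Measurements}

The distributed observer does not use $\omega_i$, so it suffices to reconstruct $\omega_i$ locally. The inertial angular momentum $L_i=Q_i\circ(J_i\omega_i)\circ Q_i^*$ satisfies
\[
\dot L_i=Q_i\circ u_i\circ Q_i^*,\qquad \dot Q_i=B_i(Q_i)L_i,
\]
where the $4\times3$ matrix $B_i$ is defined by $B_i(Q)L=\frac12Q\circ[J_i^{-1}(Q^*\circ L\circ Q)]$. These equations are linear in the unmeasured state, so the dead-beat technique of \cite{Karafyllis11} applies.

Fix $T>0$, apply $u_i=0$ on $[0,T)$, and let $\Gamma_i(t)=\int_0^tB_i(Q_i(u))\,du$. Set
\begin{equation}\label{eq_L}
\hat L_i(T)=\Big(\int_0^T\Gamma_i^T\Gamma_i\,dt\Big)^{-1}\int_0^T\Gamma_i^T(t)\,[Q_i(t)-Q_i(0)]\,dt,\qquad
\dot{\hat L}_i=Q_i\circ u_i\circ Q_i^*\quad(t\geq T).
\end{equation}

\begin{theorem}\label{thm_out}
Theorem \ref{thm_full} remains true if $u_i=0$ on $[0,T)$ and, for $t\geq T$, the controller uses $\hat\omega_i=J_i^{-1}(Q_i^*\circ\hat L_i\circ Q_i)$ in place of $\omega_i$.
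\end{theorem}

\begin{IEEEproof}
As $t\downarrow0$, $\Gamma_i(t)/t$ tends to $B_i(Q_i(0))$, which has full column rank. Hence the inverse in (\ref{eq_L}) exists. On $[0,T]$ the momentum is constant, so $Q_i(t)-Q_i(0)=\Gamma_i(t)L_i(T)$ and $\hat L_i(T)=L_i(T)$. Afterwards $\hat L_i$ and $L_i$ have the same derivative. Thus $\hat\omega_i=\omega_i$ for $t\geq T$, and Appendix \ref{app_full} applies from time $T$.
\end{IEEEproof}

\subsection{A Sign-Invariant Variant}

Like the observer of \cite{Gui18}, (\ref{eq_obs}) distinguishes $Q_0$ from $-Q_0$ and can unwind internally. This can be avoided by averaging in another embedding \cite{Sarlette09}, namely the one used for quaternion averaging in \cite{Markley07}.

Let $\Omega(v)$ be the skew-symmetric matrix with $\Omega(v)P=P\circ v$. Replace $\mathbb B$ by the set $\mathbb M$ of symmetric positive semidefinite $4\times4$ matrices of trace one, with the Frobenius inner product, and put
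\[
x_0^m=Q_0Q_0^T,\qquad F^m(x)=\tfrac12\big[\Omega(x^{m-1})x^m-x^m\Omega(x^{m-1})\big].
\]
Replace $\Psi$ by the function that equals $\sin^2(\rho/2)$ on $[0,\pi/2]$ and has slope $1/2$ thereafter. The observer now depends on $Q_0$ only through the rotation that it represents.

Let $\varpi_i$ be the largest eigenvalue of $x_i^m$. On each interval where $\varpi_i>1/2$ this eigenvalue is simple, and we choose a continuous unit eigenvector $\xi_i$ for it. The controller uses $P_i=(2\varpi_i-1)\xi_i$ on these intervals and $P_i=0$ elsewhere.

\begin{theorem}\label{thm_sign}
For this variant, Theorem \ref{thm_obs} holds with $\mathbb M$ in place of $\mathbb B$. Theorems \ref{thm_full} and \ref{thm_out} also hold, with the bound in (i) restricted to followers with $\vartheta_i^\star<\pi/2$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_sign}.
\end{IEEEproof}

\subsection{Optimality}

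A \emph{scheme} specifies, for each leader and initial condition, a nonempty set of closed-loop solutions on $[0,\infty)$. Its memory, its messages and its knowledge of the network are unrestricted. It is \emph{causal} if it has the following two properties.
\begin{enumerate}
\item[(C1)] A trajectory is a solution for a given leader if, for each $T$, it agrees on $[0,T]$ with a solution for some leader that agrees with the given one on $[0,T]$.
\item[(C2)] Let $0\leq r\leq t$ and $A_i(t)>t-r$, and let two leaders agree on $[0,r]$. Then for each solution for the first leader there is a solution for the second that is identical on $[0,r]$ and has the same $Q_i(t)$.
\end{enumerate}
Property (C2) says that a follower cannot react to a maneuver before news of it can arrive. The schemes above are causal, as checked in Appendix \ref{app_low}.

\begin{theorem}\label{thm_low}
Fix any network, causal scheme, initial condition of the followers, and $i\in\In$.
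\begin{enumerate}
\item[(i)] For each $\rho\in(0,\vartheta_i^\star)$ there are a smooth leader satisfying Assumption \ref{as_leader} and a solution with $\limsup_{t\to\infty}\vartheta(Q_i,Q_0)\geq\rho$.
\item[(ii)] If $\bar A_i>0$, this upper limit can be made positive even when arbitrary positive bounds are also imposed on $\|\omega_0\|$, $\|\dot\omega_0\|$ and $\|\ddot\omega_0\|$.
\item[(iii)] If $A_i(t)>0$ at arbitrarily large times, there are a leader satisfying Assumption \ref{as_leader} and a solution with $\vartheta(Q_i,Q_0)>0$ at arbitrarily large times.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_low}.
\end{IEEEproof}

The upper and lower bounds combine into the main result.

\begin{theorem}\label{thm_main}
Consider (\ref{eq_plant}) with unconstrained torques, known delays, and exact full-state or attitude-only measurements.
\begin{enumerate}
\item[(i)] On every regular network and for every $i\in\In$,
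\[
\inf_{\text{causal schemes}}\ \sup\ \limsup_{t\to\infty}\vartheta(Q_i(t),Q_0(t))=\min\left\{\pi,\frac{\gamma\bar A_i^{\,m}}{m!}\right\}.
\]
The supremum is over leaders satisfying Assumption \ref{as_leader}, initial conditions and solutions. The schemes of Theorems \ref{thm_full} and \ref{thm_out} approach the infimum for all $i$ simultaneously.
\item[(ii)] On a piecewise constant network, some causal scheme achieves global finite-time consensus for all such leaders if and only if Assumption \ref{as_root} holds.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (i) and the sufficiency in (ii) follow from Theorems \ref{thm_full}, \ref{thm_out} and \ref{thm_low}(i).

Suppose that Assumption \ref{as_root} fails. Then some follower $i$ has no delay-free path from the leader at arbitrarily large times $t$ that are interior to intervals of constancy. Suppose that $[r,t]$ lies in such an interval and is shorter than every positive delay there. A journey in $[r,t]$ could use only delay-free links, so none reaches $i$. Hence $A_i(t)>0$, and Theorem \ref{thm_low}(iii) applies.
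\end{IEEEproof}

\section{Examples}

The following examples are evaluated analytically.

\subsection{A Fixed Graph with Time Delays}

Let a rooted directed graph and its delays be constant for large $t$. Then $\bar A_i$ is the smallest total delay along a path from the leader to $i$. The network is regular by Lemma \ref{lem_reg}(b), so the minimax error is (\ref{eq_star}). Cycles and slower parallel links have no effect on it.

\subsection{Jointly Connected Topologies}

Consider a delay-free network with a dwell time, whose union graph over every window of length $T$ is rooted. Each window carries the leader's information to at least one new follower, so $\bar A_i\leq nT$. By Lemma \ref{lem_reg}(a), an ultimate error of $\gamma(nT)^m/m!+\varepsilon$ is achievable for every $\varepsilon>0$.

For an explicit case, take the chain $0\to1\to\dots\to n$, in which the odd and even links are active in alternate intervals of length $T_1$. Follower $1$ is cut off for a time $T_1$, and each further link adds $T_1$ to the peak age. Therefore $\bar A_i=iT_1$, and the minimax error is exactly $\min\{\pi,\gamma(iT_1)^m/m!\}$.

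\subsection{The Conjecture of Gui and de Ruiter}

The network in \cite[Section V-C]{Gui18} alternates every $0.1$\,s between two disconnected graphs whose union is connected. Some follower therefore has $\bar A_i\geq0.1$\,s. By Theorem \ref{thm_low}(ii), every causal scheme fails to converge, even asymptotically, for some leader that meets all the assumptions of \cite{Gui18}. The conjectured extension to joint connectivity is thus false on the network that suggested it.

The leader simulated there has $\|\ddot\omega_0\|\leq\sqrt2\times10^{-6}$\,rad/s$^3$, and $\bar A_i\leq0.8$\,s. With $m=3$, the value (\ref{eq_star}) is below $2\times10^{-7}$\,rad. An obstruction of this size is easily missed in a simulation.

\section{Conclusions}

On regular networks with known delays, the best attitude accuracy that can be guaranteed against a leader with one bounded derivative is an explicit function of the peak age of information. A clock-driven distributed observer and a hybrid controller approach this accuracy globally, with or without rate measurements. They give exact consensus in finite time on every piecewise constant network on which any causal scheme does. The analysis assumes exact models and measurements and unconstrained torques. The minimax error under noise, unknown delays or torque limits is not determined here. The sign-invariant observer evolves on a convex hull of SO(3), so it also leaves open the design of a global observer on SO(3) itself.

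\appendices

\section{Proof of Lemmas \ref{lem_reg}--\ref{lem_ft}}\label{app_lem}

The following fact is used repeatedly. If $f_1\leq f_2$, with equality at an interior point where both are differentiable, then their derivatives agree there. In particular, at almost every time, a maximum of finitely many locally Lipschitz functions has the same derivative as \emph{each} function that attains it.

\textbf{Proof of Lemma \ref{lem_reg}.} Clearly $\bar A_i^\delta\geq\bar A_i$, and $\bar A_i^\delta$ is nondecreasing in $\delta$. Given a journey in $[r,t]$, pick reception times $u_q\in I_q$.

(a) Let $n\delta$ be smaller than the dwell time. In each interval of constancy that contains some $u_q$, take a subinterval of length $n\delta$ containing one of them. Perform the hops belonging to that interval, in order, on consecutive pieces of length $\delta$ of the subinterval. This gives a $\delta$-journey in $[r-n\delta,t+n\delta]$. Hence $\bar A_i^\delta\leq\bar A_i+2n\delta$.

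(b) For small $\delta$ the network is constant on each $[u_q,u_q+n\delta]$. Performing hop $q$ on $[u_q+(q-1)\delta,u_q+q\delta]$ then gives a $\delta$-journey in $[r,t+n\delta]$.

Fix $\varepsilon>0$ and take a finite grid of mesh at most $\varepsilon$ in one late period. For each grid time $t$, choose a journey in the periodic regime with $t-r<\bar A_i+\varepsilon$. A single $\delta\leq\varepsilon/n$ serves these finitely many journeys and their translates by whole periods. Every large time lies in $[t+\varepsilon,t+2\varepsilon]$ for some translated grid time $t$. Hence $\bar A_i^\delta\leq\bar A_i+3\varepsilon$.

\textbf{Proof of Lemma \ref{lem_max}.} The function $D$ is locally Lipschitz. Consider a time at which $D$ and all $G_i$ are differentiable and the hypothesis holds. If $D(t)=0$, then $\dot D(t)=0$. If $D(t)>\max_iG_i(t)$, then $D$ is locally constant. Otherwise $D(t)=G_i(t)>0$ for some $i$, and $\dot D(t)=\dot G_i(t)\leq0$. Since $D(0)=0$, the claim follows.

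\textbf{Proof of Lemma \ref{lem_ft}.} Write $y_i=\sum_jc_{ij}(z_j-z_i)$. The right-hand side of (\ref{eq_z}) is a nonnegative combination of the differences $z_j-z_i$. Therefore $V=\max_i\|z_i\|$ is nonincreasing, and so is $\max_{0\leq i\leq n}\nu^Tz_i$ for every unit vector $\nu$.

Suppose that $V(t_*)\leq R$, where $0<R\leq V(0)$. Divide $z$ by $R$, and measure time from $t_*$ in units of $\sqrt R/\mu$. Then (\ref{eq_z}) holds with $V\leq1$, $\mu=1$, and a linear gain at most $\Lambda_0=\Lambda\sqrt{V(0)}/\mu$.

Fix $\nu$ and put $d_i=1-\nu^Tz_i\in[0,2]$, so that $d_0=1$. Let $U_i=-\nu^Ty_i=\sum_jc_{ij}(d_j-d_i)$. The nonlinear term contributes $U_i/\|y_i\|^{1/2}$ to $\dot d_i$, or zero if $y_i=0$. Since $U_i\geq-nd_i$ and $|U_i|\leq\|y_i\|\leq2n$,
\begin{equation}\label{eq_d1}
\dot d_i\geq-K\sqrt{d_i},\qquad K=\sqrt2\,n\Lambda_0+\sqrt n .
\end{equation}
If in addition $c_{ij}=1$ for some $j$ with $d_j\geq\alpha$, and $nd_i\leq\alpha/2$, then $U_i\geq\alpha/2$ and
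\begin{equation}\label{eq_d2}
\dot d_i\geq\frac{\alpha}{2\sqrt{2n}}-K\sqrt{d_i}.
\end{equation}

We now enlarge a set of nodes one at a time, as in classical consensus proofs. The claim is that there are $\alpha_q\in(0,1]$, depending only on $n$ and $\Lambda_0$, with the following property. At some time $t_q\leq q$, a set $S_q\ni0$ of $q+1$ nodes satisfies $d_j\geq\alpha_q$. For $q=0$ take $\alpha_0=1$.

Assume the claim for some $q<n$. By (\ref{eq_d1}), $d_j\geq\alpha:=\alpha_q/4$ on $S_q$ throughout $[t_q,t_q+\theta]$, where $\theta=\sqrt{\alpha_q}/K\leq1$. Put $c=\alpha/(4\sqrt{2n})$, and choose $\alpha_{q+1}>0$ with
\[
n\alpha_{q+1}\leq\alpha/2,\qquad nK\sqrt{\alpha_{q+1}}\leq c,\qquad n\alpha_{q+1}<c\,\theta .
\]
Suppose that $d_i<\alpha_{q+1}$ throughout this interval for all $i\notin S_q$. At almost every time some link leaves $S_q$. By (\ref{eq_d1}) and (\ref{eq_d2}), the sum $\sum_{i\notin S_q}d_i$ then grows at rate at least $c$. It exceeds $n\alpha_{q+1}$ at the end of the interval, a contradiction. So some node outside $S_q$ reaches $\alpha_{q+1}$, and adding it proves the claim for $q+1$.

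Since $\min_{0\leq i\leq n}d_i$ is nondecreasing, all $d_i\geq\alpha_n$ at time $n$. As $\nu$ was arbitrary, $V\leq1-\alpha_n$ at that time. In the original units, $V$ falls from at most $R$ to at most $(1-\alpha_n)R$ within time $n\sqrt R/\mu$. Apply this with $R=(1-\alpha_n)^pV(0)$ for $p=0,1,\dots$ and sum the times. Then $V=0$ after time $n\sqrt{V(0)}/[\mu(1-\sqrt{1-\alpha_n})]$.

\section{Proof of Theorem \ref{thm_obs}}\label{app_obs}

\textit{Step 1: existence and invariance.} Equation (\ref{eq_clock}) does not involve the estimates. It is globally Lipschitz in the history of the clocks, so it has a unique solution on $[0,\infty)$. Apply Lemma \ref{lem_max} with $G_i=-s_i$. If $G_i=D>0$, then $s_{ij}\geq s_i$ for all $j$, so $\dot s_i=1$. Hence $s_i\geq0$.

The coefficients $b_{ij},c_{ij},\chi_i$ are now given measurable functions of time. The right-hand side of (\ref{eq_obs}) is measurable in time and locally bounded. It is upper semicontinuous in the history, with compact convex values. Local solutions therefore exist and can be continued while bounded, by the usual application of the Kakutani--Fan theorem to the integral form.

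The blocks $k<m$ form a subsystem with linear growth on bounded time intervals, so they do not escape. For $k=m$, let $G_i$ be the distance from $x_i^m$ to $\mathbb B$. This distance is convex, is differentiable where positive, and is preserved by $\Phi$. The correction in (\ref{eq_obs}) is a nonnegative combination of the differences $x_{ij}^m-x_i^m$. If $G_i=D>0$, no $x_{ij}^m$ is farther from $\mathbb B$ than $x_i^m$, so $\dot G_i\leq0$. Lemma \ref{lem_max} gives $x_i^m\in\mathbb B$.

\textit{Step 2: properties of $N$.} The function $\Psi'$ is nondecreasing and concave, with $\Psi'(0)=0$. Hence $\rho\Psi'(\rho)\leq2\Psi(\rho)$. Each $H_k$ is therefore convex and $C^1$, with $H_k(0)=0$ and $0<rH_k'(r)\leq2mH_k(r)$ for $r>0$. Convexity gives $H_k(r')\leq(r'/r)H_k(r)$ for $0\leq r'\leq r$, and so
\begin{equation}\label{eq_mix}
H_k(r)-H_k(r')\geq\frac{r-r'}{2m}\,H_k'(r).
\end{equation}

Next suppose that $N(x,t)=r>0$ and $w_k(x,t)=H_k(r)$. We claim that, along $\dot x=F(x)$ and at times where $x_0$ is differentiable,
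\begin{equation}\label{eq_drift}
\dot w_k\leq H_k'(r).
\end{equation}
For $k=1$, $\dot w_1\leq\gamma=H_1'(r)$. For $1<k<m$, $\dot w_k\leq w_{k-1}\leq\rho_{k-1}(r)=H_k'(r)$. For $k=m$, write $P=x^m$ and $v=x^{m-1}$. Right multiplication by a pure quaternion is skew-symmetric, so
\[
\dot w_m=\tfrac12P^T\big(Q_0\circ(v-\omega_0)\big).
\]
The vector $Q_0\circ(v-\omega_0)$ is orthogonal to $Q_0$ and has norm $w_{m-1}$. Since $\|P\|\leq1$,
\[
\dot w_m\leq\tfrac12\sqrt{1-(P^TQ_0)^2}\;w_{m-1}\leq\Psi'(\rho_m(r))\,\rho_{m-1}(r)=H_m'(r).
\]
Here we used $P^TQ_0=\cos(\rho_m(r)/2)$ if $\rho_m(r)\leq\pi$, and $\Psi'=1/2$ otherwise. This proves (\ref{eq_drift}).

Along a locally Lipschitz trajectory, $N$ is continuous, and it is locally Lipschitz wherever it is positive. By (\ref{eq_drift}), it grows at rate at most one along the flow of $F$. Thus
\begin{equation}\label{eq_flow}
N(\Phi_\tau(x),t+\tau)\leq N(x,t)+\tau .
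\end{equation}

\textit{Step 3: proof of (i).} Define
\[
C=\sup_{r\geq\varepsilon}\ \max\left\{\frac{\sqrt3\mu_1}{\gamma},\ \max_{1<k<m}\frac{\mu_k\sqrt{2n\rho_k(3r)}}{\rho_{k-1}(r)},\ \frac{\mu_m\sqrt{2n}}{H_m'(r)}\right\}.
\]
The middle terms are multiples of $r^{1-k/2}$ and $H_m'$ is nondecreasing, so $C<\infty$. Choose $\lambda_\varepsilon$ so that $\sigma\leq\min\{\varepsilon/2,\varepsilon/(3C)\}$ for $\lambda\geq\lambda_\varepsilon$. Let
\[
\phi(s)=(1+\varepsilon)s+\varepsilon(2-e^{-s/\sigma}),\qquad W(t)=\big(\max_jN_j(0)-\varepsilon t\big)_+ .
\]
The function $\phi$ is concave and increasing on $[0,\infty)$, and
\begin{equation}\label{eq_phi}
\phi(0)=\varepsilon,\qquad \phi(\sigma)\leq3\varepsilon,\qquad \phi'(s)\geq1+\varepsilon+C\ind{s<\sigma}.
\end{equation}
We apply Lemma \ref{lem_max} to $G_i=\max\{N_i,\varepsilon\}-\phi(s_i)-W$, which is locally Lipschitz with $G_i(0)\leq0$. Consider a time $t$ at which all functions involved are differentiable, the equations hold, and $G_i(t)=D(t)>0$. Then
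\[
r:=N_i(t)=\phi(s_i)+W(t)+D(t)>\varepsilon .
\]

First we bound the received messages. If $a_{ij}(t)=1$ and $\tau=\tau_{ij}(t)$, then (\ref{eq_flow}) and the definition of $D$ give
\begin{equation}\label{eq_msg}
N(x_{ij},t)\leq\phi(s_j(t-\tau))+W(t-\tau)+D(t)+\tau\leq\phi(s_{ij})+W(t)+D(t)=:r_{ij}.
\end{equation}
The second inequality uses $W(t-\tau)\leq W(t)+\varepsilon\tau$, $\phi'\geq1+\varepsilon$ and $s_{ij}\geq s_j(t-\tau)+\tau$. The bound also holds for $j=0$, because the leader has zero error.

Choose $k$ with $w_k(x_i,t)=H_k(r)$. Then $H_k'(r)\dot N_i=\frac{d}{dt}w_k(x_i(t),t)$. The function $w_k$ is convex in $x^k$, and its gradient at $x_i^k$ has norm one. We bound the contributions of the three terms of (\ref{eq_obs}).

The term $F^k$, together with the motion of the leader, contributes at most $H_k'(r)$ by (\ref{eq_drift}).

If $b_{ij}=1$, then $r_{ij}<r$. By convexity, (\ref{eq_msg}), (\ref{eq_mix}) and the concavity of $\phi$, the linear term contributes at most
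\begin{align*}
2m\lambda\sum_jb_{ij}\big[H_k(r_{ij})-H_k(r)\big]
&\leq-\lambda H_k'(r)\sum_jb_{ij}\big[\phi(s_i)-\phi(s_{ij})\big]\\
&\leq-\lambda H_k'(r)\,\phi'(s_i)\sum_ja_{ij}(s_i-s_{ij})_+
=H_k'(r)\,\phi'(s_i)(\dot s_i-1).
\end{align*}

If $c_{ij}=1$, then $x_{ij}=x_j$ and $s_{ij}<\sigma$, so $r_{ij}\leq3r$ by (\ref{eq_phi}). The argument of $g_k$ therefore has norm at most $2n\rho_k(3r)$ for $k<m$, and at most $2n$ for $k=m$. Also $\|g_1\|\leq\sqrt3$. Hence the last term contributes at most $\chi_iCH_k'(r)$.

Adding these bounds gives $\dot N_i\leq1+C\chi_i+\phi'(s_i)(\dot s_i-1)$. Since $\dot W\geq-\varepsilon$,
\[
\dot G_i\leq1+C\chi_i+\varepsilon-\phi'(s_i)\leq0
\]
by (\ref{eq_phi}). Lemma \ref{lem_max} yields $N_i\leq\phi(s_i)+W$ for all $t\geq0$, which implies (i).

\textit{Step 4: proof of (ii).} Put $\zeta_i(t)=t-s_i(t)$ and $\zeta_{ij}(t)=t-s_{ij}(t)$. Then $\zeta_0(t)=t$, and
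\[
\dot\zeta_i=\lambda\sum_ja_{ij}(\zeta_{ij}-\zeta_i)_+\geq0,\qquad \zeta_{ij}(t)\geq\min\{t-\sigma,\ \zeta_j(t-\tau_{ij}(t))\}.
\]
Take a $\delta$-journey to $i$ in $[r,t]$, and let $d_q=(r-\sigma-\zeta_{i_q}(t_q))_+$. Then $d_0=0$. On $I_q$ we have $\zeta_{i_qi_{q-1}}\geq Z:=r-\sigma-d_{q-1}$. The function $(Z-\zeta_{i_q})_+$ is nonincreasing, is at most $s_{i_q}(r)$ at time $r$, and decays at exponential rate at least $\lambda$ on $I_q$. Therefore $d_q\leq d_{q-1}+e^{-\lambda\delta}s_{i_q}(r)$. Summing over the journey gives
\begin{equation}\label{eq_age}
s_i(t)\leq t-r+\sigma+\alpha\max_js_j(r),\qquad \alpha=ne^{-\lambda\delta}.
\end{equation}

Fix $\delta>0$ such that all $\bar A_j^\delta$ are finite, and let $\lambda$ be so large that $\alpha<1$. For large $t$, (\ref{eq_age}) bounds $\max_js_j(t)$ by a constant plus $\alpha$ times its past supremum, so the clocks are bounded. Now take upper limits in (\ref{eq_age}), first for $\max_js_j$ and then for $s_i$. This gives
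\[
\limsup_{t\to\infty}s_i(t)\leq\bar A_i^\delta+\sigma+\frac{\alpha}{1-\alpha}\Big(\max_j\bar A_j^\delta+\sigma\Big).
\]
The right-hand side tends to $\bar A_i^\delta$ as $\lambda\to\infty$, and $\bar A_i^\delta\to\bar A_i$ as $\delta\downarrow0$. Choosing $\delta$ small and then $\lambda$ large, and applying (i) with a sufficiently small tolerance, proves (ii).

\textit{Step 5: proof of (iii).} Let $S=\sum_is_i$. For almost every large $t$ there is a delay-free path from node $0$ to a follower with the largest clock. Along it, the terms $(s_i-s_j)_+$ add up to at least $\max_is_i\geq S/n$. Hence $\dot S\leq n-\lambda S/n$ and $\limsup S\leq n^2/\lambda<\sigma$. After a finite time, all $\chi_i$ equal one and the $c_{ij}$ describe exactly the delay-free links.

For the first block we use a maximum argument of the kind found in \cite{Cao10}. Let $z_i$ be one component of $x_i^1-x_0^1$, and let $M=\max_{0\leq i\leq n}z_i\geq0$. If $M>0$, rootedness gives a maximizing follower $i$ with $c_{ij}=1$ and $z_j<z_i$ for some $j$. Its sign term equals $-\mu_1$ and its linear term is nonpositive. Thus $\dot M\leq\gamma-\mu_1<0$ almost everywhere on $\{M>0\}$. Here delayed links play no role, since they have $s_{ij}\geq\sigma>s_i$ and hence $b_{ij}=0$. The minimum is treated in the same way, so $x_i^1=x_0^1$ after a finite time.

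Suppose that block $k-1$ is exact. If $k<m$, then $z_i=x_i^k-x_0^k$ satisfies (\ref{eq_z}) with $\Lambda=2m\lambda$ and $\mu=\mu_k$. If $k=m$, let $O(t)$ be an orthogonal solution of $\dot O=\frac12\Omega(\omega_0)O$, where $\Omega(v)P=P\circ v$. Since $g$ commutes with orthogonal maps, $z_i=O^T(x_i^m-x_0^m)$ again satisfies (\ref{eq_z}). In both cases Lemma \ref{lem_ft} makes block $k$ exact after a finite time. Induction on $k$ completes the proof.

\section{Proof of Theorem \ref{thm_full}}\label{app_full}

For any absolutely continuous vector $a(t)$,
\[
\frac{d}{dt}(Q_i\circ a\circ Q_i^*)=Q_i\circ(\dot a+\omega_i\times a)\circ Q_i^* .
\]
Take $a=v_i-\omega_i$ and substitute (\ref{eq_u}). With a prime denoting $\ell^{-1}d/dt$, we obtain
\begin{equation}\label{eq_Y}
Y_i'=-\kappa(h_iE_i)-2\,\mathrm{sat}_{2/3}(Y_i).
\end{equation}
Since $\|\kappa\|\leq1$, any component of $Y_i$ with modulus above one decreases in modulus at rate at least one. Hence $Y_i$ is bounded, and eventually $\|Y_i\|_\infty\leq1$. As $v_i$ is locally bounded, $\omega_i$ does not escape. The function $\eta_i$ is locally Lipschitz and must change by at least one between consecutive jumps, so jumps do not accumulate. Solutions are therefore defined for all $t\geq0$.

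By (\ref{eq_obs}),
\begin{equation}\label{eq_P}
\dot P_i=\tfrac12P_i\circ v_i+f_i,\qquad \|f_i\|\leq\bar f:=4mn\lambda+\mu_m\sqrt{2n}.
\end{equation}
On any interval where $\|P_i\|\geq\beta$, we have $E_i\in\mathbb S^3$ and $\dot{\bar P}_i=\frac12\bar P_i\circ v_i+(I-\bar P_i\bar P_i^T)f_i/\|P_i\|$. Since $\bar P_i\circ(v_i-\omega_i)\circ Q_i^*=\ell E_i\circ Y_i$,
\begin{equation}\label{eq_E}
E_i'=\tfrac12E_i\circ Y_i+\Delta_i,\qquad \|\Delta_i\|\leq\|f_i\|/(\beta\ell).
\end{equation}
Equations (\ref{eq_Y}) and (\ref{eq_E}), with the switching logic, are exactly (\ref{eq_hyb}).

(i) There is nothing to prove for followers with $\vartheta_i^\star=\pi$. Decrease $\varepsilon$ so that $\vartheta_i^\star+\varepsilon<\pi$ for all the others. By Theorem \ref{thm_obs}(ii), choose $\lambda$ so that these followers eventually have $\rho_m(N_i)\leq\vartheta_i^\star+\varepsilon/2$. Choose $\beta>0$ below all the numbers $\cos(\vartheta_i^\star/2+\varepsilon/4)$. By (\ref{eq_angle}), eventually $\|P_i\|\geq\beta$ and $\vartheta(\bar P_i,Q_0)\leq\vartheta_i^\star+\varepsilon/2$.

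Finally, choose $\ell$ so large that Lemma \ref{lem_hyb}(b), applied with $\|\Delta_i\|\leq\bar f/(\beta\ell)$, eventually gives $\vartheta(Q_i,\bar P_i)=2\arccos|\eta_i|\leq\varepsilon/2$. The triangle inequality proves (i). None of these choices involves the leader or the initial conditions.

(ii) By Theorem \ref{thm_obs}(iii), eventually $P_i=Q_0$ and $v_i=\omega_0$. From then on $f_i=0$ almost everywhere. Lemma \ref{lem_hyb}(a) gives $E_i=h_i\mathbf 1$ and $Y_i=0$ after a further finite time, that is, $Q_i=h_iQ_0$ and $\omega_i=\omega_0$.

\section{Proof of Theorem \ref{thm_sign}}\label{app_sign}

The set $\mathbb M$ is closed and convex, lies in the Frobenius unit ball, and is invariant under orthogonal conjugation. The flow $\Phi$ acts on the last block by such conjugations. The function $w_m=1-Q_0^Tx^mQ_0$ is affine, with a gradient of norm one. The new $\Psi'$ is again nondecreasing and concave, with $\Psi'(0)=0$. Only two places in Appendix \ref{app_obs} need a change.

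The first is (\ref{eq_drift}) for $k=m$. Now $\dot w_m=Q_0^Tx^m(Q_0\circ(v-\omega_0))$. Every unit vector $\nu\perp Q_0$ has $\nu^Tx^m\nu\leq w_m$, because $x^m$ is positive semidefinite with trace one. The Cauchy--Schwarz inequality for the form $x^m$ gives
\[
\dot w_m\leq\sqrt{w_m(1-w_m)}\;w_{m-1}\leq\Psi'(\rho_m(r))\,\rho_{m-1}(r),
\]
as required. The second is Step 5, where we take $z_i=O^T(x_i^m-x_0^m)O$. This proves the statement about the observer.

Appendix \ref{app_full} uses, besides Theorem \ref{thm_obs}, only (\ref{eq_P}) and (\ref{eq_angle}). In the frame rotating with $\frac12\Omega(v_i)$, the matrix $x_i^m$ has a derivative of norm at most $\bar f$. Where $\varpi_i>1/2$, its top spectral gap is at least $2\varpi_i-1$. Thus $|\dot\varpi_i|\leq\bar f$, and $\xi_i$ moves in that frame at speed at most $\bar f/(2\varpi_i-1)$. Also $P_i\to0$ as $\varpi_i\downarrow1/2$. Hence $P_i$ is locally Lipschitz, and (\ref{eq_P}) holds with $3\bar f$ in place of $\bar f$.

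Now let $\rho_m(N_i)\leq\rho<\pi/2$. Then $\varpi_i\geq Q_0^Tx_i^mQ_0\geq\cos^2(\rho/2)>1/2$, so $\|P_i\|\geq\cos\rho$. With $c=(\xi_i^TQ_0)^2$,
\[
\cos^2(\rho/2)\leq Q_0^Tx_i^mQ_0\leq\varpi_ic+(1-\varpi_i)(1-c)\leq\max\{c,1/2\}.
\]
It follows that $\vartheta(\xi_i,Q_0)\leq\rho$. These two bounds replace (\ref{eq_angle}). Appendix \ref{app_full} then applies with $\vartheta_i^\star+\varepsilon<\pi/2$ and $\beta\leq\cos(\vartheta_i^\star+\varepsilon/2)$. In the exact case, eventually $P_i=\pm Q_0$ with a constant sign, and the argument is unchanged.

\section{Causality and Proof of Theorem \ref{thm_low}}\label{app_low}

\textbf{Causality.} Our schemes satisfy (C1), because their equations at time $t$ involve only the past. For (C2), fix $r$ and set $T_0=r$. Let $T_j\in[r,\infty]$ be the infimum of the times $t'$ for which there is a journey to $j$ in $[r,t']$. If $A_i(t)>t-r$, then $T_i\geq t$.

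A message that follower $j$ receives from node $j'$ before $T_j$ was sent no later than $T_{j'}$. Otherwise a journey to $j'$ could be extended, or truncated, to reach $j$ before $T_j$. Hence the motions of the followers $j$ up to their times $T_j$ solve a closed set of equations, which involves the leader only on $[0,r]$. Keep these motions when the leader is changed after $r$. The existence arguments of Appendices \ref{app_obs} and \ref{app_full}, with these pieces prescribed, complete them to a solution. This reasoning uses only that each follower is driven by its own state and its received messages, so it applies to the scheme of \cite{Gui18} as well.

\textbf{Proof of Theorem \ref{thm_low}.} (i) Choose $a\in(0,\bar A_i)$ with $\rho<\gamma a^m/m!$. There is a smooth function $b$, compactly supported in $(0,\infty)$, with $|b^{(m)}|\leq\gamma$ and $b(a)=\rho$. To construct it, take a smooth function with values in $[0,\gamma]$ and support in $(0,a)$ whose $m$-fold integral equals $\rho$ at $a$. Beyond $a$, this integral is a polynomial of degree less than $m$. Multiply it by $\psi(t/L)$, where $\psi$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. On $[L,2L]$ the $m$th derivative of the product is $O(1/L)$, so a large $L>a$ works.

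Start with the leader $Q_0\equiv\mathbf 1$ and any solution, and insert maneuvers recursively. Suppose that the current leader rests at $\mathbf 1$ from time $T$ on, where $T$ exceeds all times used so far. Choose $t>T+a+1$ with $A_i(t)>a$, and put $r=t-a$. For the current solution, write
\[
\pm Q_i(t)=[\cos(\alpha/2),\ -\sin(\alpha/2)\,\nu^T]^T,\qquad \alpha\in[0,\pi],\quad\|\nu\|=1 .
\]
From time $r$ on, let the leader rotate about the fixed axis $\nu$ through the angle $c\,b(\cdot-r)$, where $c=\min\{1,(\pi-\alpha)/\rho\}$. Its angular velocity is $c\,\dot b(\cdot-r)\nu$, so Assumption \ref{as_leader} holds. The leader also returns to rest at $\mathbf 1$.

By (C2), some solution for the new leader agrees with the old one on $[0,r]$ and has the same $Q_i(t)$. For this solution,
\[
\vartheta(Q_i(t),Q_0(t))=\alpha+c\rho=\min\{\alpha+\rho,\pi\}\geq\rho .
\]
Later steps change nothing up to time $t$. The recursion therefore defines a smooth leader and, by (C1), a solution whose error is at least $\rho$ at arbitrarily large times.

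(ii) Replace $b$ and $\rho$ by the same small positive multiple of each. All maneuvers use this one profile, so the additional bounds hold.

(iii) Use the same recursion, but let $a$ and $\rho$ vary. At each step choose $t>T+2$ with $A_i(t)>0$, then $0<a<\min\{1,A_i(t)\}$, and then $0<\rho<\min\{\pi,\gamma a^m/m!\}$.

\end{document}
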